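# The Space–Retrieval Trade-off of Shortcuts for All-Distances Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *all-distances sketch (ADS)* of a vertex has about $L=k\log n$ entries, where $n$ is the number of vertices and $k$ controls accuracy. Akiba and Yano's *sketch retrieval shortcuts (SRS)* store some of these entries and recover the others by addition. We determine how far this idea can be taken on bounded-degree graphs. We work in a semigroup model, where an index stores $S\ge n$ sums of edge lengths and exact retrieval pays only for the numbers it adds. For $k\le 2^{\sqrt{\log n}/2}$, the optimal retrieval cost on worst-case graphs is

$$\Theta\left(L+\frac{nL^2}{S\log(2S/n)}\right).$$

Thus a factor $\Theta(\log L)$ of the space can be saved at constant overhead, whereas linear space costs $\Theta(k^2\log^2 n)$ per sketch. A single undirected, unweighted graph of maximum degree four gives the lower bound for all $S$. On that graph, every shortcut set that supports the SRS retrieval algorithm has $\Omega(nL/\log L)$ entries, which is tight when also $k\ge\log n$.

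**Keywords:** All-distances sketches; Hopsets; Lower bounds

## 1. INTRODUCTION

All-distances sketches [5, 6] summarize the neighborhoods of a vertex at every radius. They support estimation of centralities, similarities and neighborhood sizes. With $L=k\log n$, the sketches of a graph take $O(nL)$ entries, which can far exceed the size of a sparse graph.

Akiba and Yano [1] keep a subset of the entries as weighted shortcuts. They retrieve an ADS by a search confined to the vertices of that ADS, in $O(L^2\log L)$ expected time. In their experiments, this saves about an order of magnitude of space. However, their proved size bound remains $O(nL)$. Their tight example is a clique, which needs no shortcuts once the input edges may be read. This leaves open whether better shortcuts, perhaps with a better search, could give small space and nearly output-linear retrieval on every sparse graph.

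The closest lower bounds concern *hopsets*, which are shortcut sets that give every pair a shortest path with few hops. Following Hesse [7], Bodwin and Hoppenworth [4] showed that $O(n)$ shortcuts can leave $\widetilde\Omega(\sqrt n)$ hops in weighted graphs. Hoppenworth, Xu and Xu [8] obtained $\Omega(n^{2/7})$ hops for $O(|E|)$ shortcuts in unweighted graphs. Recent work treats constant hop counts in sparse graphs [9, 10] and auxiliary vertices [3].

These bounds do not settle the question, because an ADS asks for only about $L$ randomly selected destinations. They apply directly to components with $k$ vertices, where an ADS lists every distance. However, linear space already gives $O(\sqrt k)$ hops there [2, 13]. This route therefore cannot prove a retrieval cost above $O(k^{3/2})$, and it yields no dependence on $n$.

### 1.1 Contributions

We determine the trade-off in the semigroup model of Section 3. The model covers every scheme that obtains exact distances by chaining stored distances and input edges, however it selects and searches its shortcuts. Below, $n$ is sufficiently large, and probabilities are over the random ranks that define the sketches.

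**Theorem 1.1:** *Let $1\le k\le 2^{\sqrt{\log n}/2}$. There is a connected, undirected, unweighted $n$-vertex graph of maximum degree four on which the following holds with probability $1-o(1)$. For every $S\ge n$, every semigroup index of size $S$ has average retrieval cost*

$$\Omega\left(L+\frac{nL^2}{S\log(2S/n)}\right).$$

*Conversely, on every bounded-degree graph, with probability $1-o(1)$, there is for every $S\ge n$ an index of size $S$ whose maximum cost is at most of this order.*

The range includes every constant and polylogarithmic $k$. For larger $k$, we lose an arbitrarily small power of $L$.

**Theorem 1.2:** *For every $\varepsilon\in(0,1)$ there is $\eta>0$ with the following property. For $1\le k\le n^\eta$, there is a graph of the same kind on which, with probability $1-o(1)$, every semigroup index of size $S\ge n$ has average cost $\Omega_\varepsilon(nL^{2-\varepsilon}/S)$.*

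The search of [1] meets a limit that no amount of retrieval time removes.

**Theorem 1.3:** *On the graph of Theorem 1.1, with probability $1-o(1)$, every shortcut set on which the SRS retrieval algorithm is correct has $\Omega(nL/\log L)$ entries, even if input edges are free. With free input edges, $O(nL/\log(2k))$ entries suffice on every unweighted bounded-degree graph, with probability $1-o(1)$. The bounds match when $k\ge\log n$.*

We also obtain a tight bound for exact hopsets with few sources (Corollary 5.3).

The model does not charge for finding the right shortcuts. This strengthens the lower bounds, but the converse in Theorem 1.1 shows tightness only within the model and is not a running-time bound. The lower bounds do not cover subtraction, bit-level encodings, or auxiliary vertices with arbitrary edge weights.

**Organization.** Section 2 fixes notation. Section 3 defines the model and proves the upper bound. Section 4 constructs the hard graph, and Section 5 proves the trade-off. Section 6 treats the SRS search. Section 7 concludes.

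## 2. PRELIMINARIES

### 2.1 Notations

Let $G=(V,E)$ have $n$ vertices and positive edge lengths, and let $d(u,v)$ denote distance. Logarithms are binary, except for $\ln$. Table 1 collects the main symbols.

**Table 1: Main symbols.**

| Notation | Description |
|---|---|
| $\mathcal A(u)$ | ADS of $u$ |
| $L$ | $k\log n$ |
| $S$ | Size of an index |
| $p,\ q$ | Dimension and number of slopes in the gadget |
| $D=q^p$ | Number of directions |
| $P=p(q-1)$ | Period of the layers |
| $Q$ | Set of hard query vertices |

### 2.2 All-Distances Sketches

Each vertex receives an independent uniform rank in $[0,1]$. For a vertex $u$, list the vertices reachable from $u$ by distance, breaking ties by ID. The $i$-th vertex $v$ belongs to $\mathcal A(u)$ if its rank is among the $k$ smallest of the first $i$. The sketch records $v$ and $d(u,v)$. We write $|\mathcal A|=\sum_u|\mathcal A(u)|$.

The following facts are standard [5, 6]; for (c), see also [12].

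**Lemma 2.1:**

*(a) For fixed $u$, the events $v\in\mathcal A(u)$ are independent. The $i$-th has probability $\min(1,k/i)$.*

*(b) With probability $1-o(1)$, every ADS has $O(L)$ entries.*

*(c) If $v\in\mathcal A(u)$ and $w$ lies on a shortest $u$–$v$ path, then $v\in\mathcal A(w)$.*

*Proof.* In a random permutation, the relative ranks of the elements within their prefixes are independent and uniform. This gives (a). The mean size is at most $k(1+\ln n)$, so Chernoff and union bounds give (b). By the triangle inequality, a vertex that precedes $v$ in the list of $w$ also precedes it in the list of $u$. This gives (c). □

## 3. SEMIGROUP INDEXES

### 3.1 Definition

We adapt the semigroup model of range searching [14].

**Definition 3.1:** *A* fragment *is a set of edges, representing the sum of their lengths. A* (semigroup) index of size $S$ *stores at most $S$ fragments, which may depend on the ranks. All single edges are available as additional fragments.*

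*The* cost *of $u$ is the minimum size of a family $I_u$ of available fragments such that, for each $v\in\mathcal A(u)$, some shortest $u$–$v$ path is a disjoint union of members of $I_u$. The* average cost *is taken over all $u\in V$.*

A fragment need not be connected. It is charged once per retrieval, however many entries use it.

A *shortcut* $(x,y)$ of length $d(x,y)$ is represented by a fixed shortest $x$–$y$ path. A chain of shortcuts and edges from $u$ to $v$ of total length $d(u,v)$ expands into a shortest path. Hence an algorithm that obtains its output distances from such chains reads at least as many items as the cost of $u$. This includes plain ADSs, SRSs with or without implicit neighborhoods [1], hub labels and exact hopsets.

### 3.2 Upper Bound

We use a deterministic form of the usual sampling argument for hopsets [13].

**Lemma 3.2:** *For every integer $c\ge1$, there are at most $|\mathcal A|/c$ shortcuts with the following property. Whenever $v\in\mathcal A(u)$, some shortest $u$–$v$ path consists of fewer than $c$ edges followed by at most one shortcut.*

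*Proof.* By Lemma 2.1(c), the vertices whose sketches contain $v$ are spanned by a shortest-path tree toward $v$. Partition them by hop depth modulo $c$. Give each vertex in the smallest class a shortcut to $v$. From any vertex of the tree, we reach that class or $v$ within $c-1$ steps. The trees have $|\mathcal A|$ vertices in total. □

**Lemma 3.3:** *The converse in Theorem 1.1 holds.*

*Proof.* Let $\Delta\ge2$ bound the degree. Apply Lemma 3.2 with $c=\lceil2|\mathcal A|/S\rceil$, using at most $S/2$ fragments. Put

$$b=\max\{1,\lfloor\log_\Delta(S/(4n))\rfloor\}=\Omega(\log(2S/n)).$$

Store every path with between $2$ and $b$ edges. There are none if $b=1$, and at most $2n\Delta^b\le S/2$ otherwise. Each ADS entry now needs at most $1+\lceil(c-1)/b\rceil$ fragments. Lemma 2.1(b) gives the bound. □

## 4. THE HARD GRAPH

### 4.1 Underlying Idea

We want the shortest paths from a typical vertex to its sketch entries to leave in about $L$ different directions. Paths in different directions should separate quickly, so that they cannot share long fragments. Paths in the same direction should run in parallel without merging, so that a long fragment helps only the vertices directly behind it.

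A layered lattice has these properties. Changing one coordinate per layer comes from Hesse [7] and related constructions [2, 10, 11]. Offering only two steps per layer to many directions, and charging for the resulting overlaps, follows Bodwin and Hoppenworth [4].

Those constructions choose their own pairs of endpoints, whereas ours are dictated by the sketches. We therefore add a small *funnel*, which makes all parallel paths of one direction shortest paths to one common vertex. We then attach trees that spread the random ADS entries over the directions.

### 4.2 The Gadget

#### 4.2.1 Definition

Fix integers $q\ge2$ and $p\ge1$. The *slopes* are $\Gamma=\{2,4,\dots,2q\}$, and the *directions* are the $D=q^p$ vectors $\theta\in\Gamma^p$. A *type* is a pair $(j,\tau)$ with $1\le j\le p$ and $\tau\in\{3,5,\dots,2q-1\}$. There are $P=p(q-1)<D$ types.

Let $h$ be the smallest multiple of $2P$ with $h\ge D$, so that $h\le3D$. Put

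$$M=2h,\qquad X=\{0,\dots,M-1\}^p,\qquad \Lambda=2qM.$$

We describe the gadget by *nodes* and *links*. A link of length $\ell$ is an undirected path of $\ell$ unit edges with private interior vertices. We write $e_j$ for the $j$-th unit vector.

**Core.** The core nodes are $(i,x)$ with layer $0\le i\le h$ and $x\in X$. Assign types $(j_i,\tau_i)$ to the layers $i=1,\dots,h$ by cycling through all $P$ types. For $i\ge1$, node $(i,x)$ has

- a *stay link* of length $2q$ to $(i-1,x)$, and
- a *move link* of length $2q+\tau_i$ to $(i-1,x-e_{j_i})$, provided $x_{j_i}>0$.

Both links have the type of layer $i$. The *$\theta$-link* of the node is its move link if $\theta_{j_i}>\tau_i$, and its stay link otherwise. A *$\theta$-line* is a downward path of $\theta$-links.

**Funnel.** A *sheet* is a string $\beta$ over $\Gamma$ of length at most $p$. The sheets form a tree rooted at the empty string $\emptyset$. The parent of $(\alpha,\gamma)$, where $\gamma$ is the last symbol, is $\alpha$ if $\gamma=2q$ and $(\alpha,\gamma+2)$ otherwise.

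The root sheet has nodes $[\emptyset,x]=(0,x)$. A sheet $\beta$ of length $j\ge1$ has a node $[\beta,x]$ for each $x\in X$ with $x_1=\dots=x_{j-1}=0$. This node has

- a *parent link* of length $\Lambda$ to $[\mathrm{parent}(\beta),x]$, and
- an *inner link* of length $\beta_j$ to $[\beta,x-e_j]$, provided $x_j>0$.

The *port* of direction $\theta$ is $z_\theta=[\theta,0]$.

**Query nodes.** A core node $(i,x)$ is a *query node* if $i>h/2$ and $x_j\ge h/p$ for all $j$. Each coordinate occurs in exactly $h/p$ layers. Hence every $\theta$-line from a query node extends to layer $0$.

#### 4.2.2 Properties

**Lemma 4.1:** *The gadget is connected and has maximum degree at most four. Its ports have degree at most three. It has at most $N=10q^2M^{p+1}$ vertices and at least $M^{p+1}/8$ query nodes.*

*Proof.* Every node reaches layer $0$ by stay links or parent links. Every node of layer $0$ reaches every port by descending the sheet tree and zeroing the coordinates in order. Thus the gadget is connected.

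Core nodes have degree at most four. A node in a sheet of length $j\ge1$ has one parent link and at most one link to a child sheet of the same length. If $x_j>0$, its remaining links are at most two inner links. If $x_j=0$, they are one inner link and, when $j<p$, one link to a longer sheet. This gives the degree bounds.

The core links have total length at most $6qhM^p=3qM^{p+1}$. As $M\ge2q$, the nonroot sheets have $\sum_{j=1}^p q^jM^{p-j+1}\le2qM^p$ nodes. Each contributes length at most $\Lambda+2q\le4qM$. The gadget therefore has at most $(3q+8q^2)M^{p+1}+1\le N$ vertices.

The number of query nodes is $(h/2)M^p(1-\frac1{2p})^p\ge M^{p+1}/8$. □

**Lemma 4.2:** *Let $u$ be a query node. Every shortest path from $u$ to $z_\theta$ within the gadget follows the $\theta$-line to layer $0$ and uses no other core link. Its length is less than $4q^2pM$.*

*Proof.* We define a potential $\phi$ on the nodes. Let $\delta(\beta)$ be the distance from $\beta$ to $\theta$ in the sheet tree. Let $J_\beta=\{1,\dots,p\}$ if $\beta$ is an ancestor of $\theta$, including $\theta$ itself. Otherwise, let $J_\beta=\{|\beta|+1,\dots,p\}$. Set

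$$\phi([\beta,x])=\Lambda\,\delta(\beta)+\sum_{j\in J_\beta}\theta_jx_j,$$

$$\phi(i,x)=\phi([\emptyset,x])+\sum_{s=1}^{i}\bigl(2q-\max\{0,\theta_{j_s}-\tau_s\}\bigr).$$

Then $\phi(z_\theta)=0$. We check that $\phi$ changes along each link by at most its length.

*Inner links.* An ancestor sheet $\beta$ of length $j$ has $\beta_j\ge\theta_j$, and the change is $\theta_j$. In any other sheet, the change is zero.

*Parent links.* Let $\beta'$ be a child of $\beta$. If $\beta'$ is an ancestor of $\theta$, then passing to $\beta'$ lowers $\phi$ by exactly $\Lambda$. Otherwise, $\delta(\beta')=\delta(\beta)+1$, and $J_{\beta'}$ arises from $J_\beta$ by deleting only indices that are at most $|\beta'|$. On this link, $x_j=0$ for $j<|\beta'|$. The deleted terms thus sum to a value in $[0,\Lambda)$, and $\phi$ rises by a value in $(0,\Lambda]$.

*Core links.* Write $\gamma=\theta_{j_i}$ and $\tau=\tau_i$; they differ by parity. Going down a stay link lowers $\phi$ by $2q-\max\{0,\gamma-\tau\}$. Going down a move link lowers it by $2q+\min\{\gamma,\tau\}$. Each drop is positive and at most the length of the link. Equality holds exactly for the $\theta$-link.

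It follows that every $u$–$z_\theta$ path in the gadget has length at least $\phi(u)$. To attain this value, follow the $\theta$-line to layer $0$. Then descend the sheet tree to $\theta$, lowering $x_j$ to zero in sheet $(\theta_1,\dots,\theta_j)$.

Consequently, every link of a shortest path lowers $\phi$ by its full length. In the core, only downward $\theta$-links do so. Finally, $\phi(u)\le\Lambda qp+2qpM+2qh<4q^2pM$. □

**Lemma 4.3:**

*(a) The direction $\theta$, a node on a $\theta$-line, and the position of that node on the line determine the start of the line.*

*(b) Two nodes at least $P$ layers apart are joined by a $\theta$-line for at most one $\theta$.*

*(c) Any $t$ core links of distinct types are all $\theta$-links for at most $De^{-t/q}$ directions $\theta$.*

*Proof.* (a) Each step is a translation determined by $\theta$ and the layer.

(b) The decrease of $x_j$ equals the number of traversed layers of a type $(j,\tau)$ with $\tau<\theta_j$. All types occur, so this number is strictly increasing in $\theta_j$.

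(c) A link of type $(j,\tau)$ specifies on which side of $\tau$ the slope $\theta_j$ lies. Suppose $t_j$ of the links concern coordinate $j$. Their thresholds cut $\Gamma$ into $t_j+1$ nonempty intervals, and $\theta_j$ is confined to at most one of them. Hence at most $\prod_j(q-t_j)\le De^{-t/q}$ directions remain. □

### 4.3 Joining the Gadgets

Assume that

$$10N\le\sqrt n.\tag{1}$$

Let $H$ be the largest integer with $5\cdot2^HN\le n$. Then $2^H>n/(10N)$, so $H\ge\frac12\log n$. Let $R$ be the smallest even integer with $DR\ge N$. We have $DR\le2N$ and

$$R\ge10q^2M(M/q)^p>4q^2pM.\tag{2}$$

Let $\mathcal T$ be the complete binary tree of height $H$ whose edges are links of length $R$. Take one gadget for each leaf of $\mathcal T$, and one copy $\mathcal T_\theta$ of $\mathcal T$ for each direction. Identify leaf $a$ of $\mathcal T_\theta$ with port $z_\theta$ of gadget $a$.

This uses at most $2^HN+2^{H+1}DR\le n$ vertices. Attach a pendant path to one root to obtain exactly $n$ vertices, and assign IDs arbitrarily. The resulting graph $G$ is connected and has maximum degree four. By Lemma 4.1, its set $Q$ of query nodes satisfies

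$$|Q|\ge\frac{2^HN}{80q^2}\ge\frac{n}{800q^2}.\tag{3}$$

A *$\theta$-target* is a vertex of $\mathcal T_\theta$ at distance at least $R/2$ from every leaf of that tree.

**Lemma 4.4:** *Every shortest path in $G$ from $u\in Q$ to a $\theta$-target $v$ consists of a shortest $u$–$z_\theta$ path in the gadget of $u$, followed by a nonempty path in $\mathcal T_\theta$.*

*Proof.* Project $G$ onto $\mathcal T$ by identifying the trees, collapsing each gadget to its leaf, and collapsing the pendant path to the root. This does not increase lengths. Let $a$ and $\bar v$ be the images of $u$ and $v$. By Lemma 4.2 and (2),

$$d(u,v)<d_{\mathcal T}(a,\bar v)+R.\tag{4}$$

Every leaf $b\ne a$ is at distance at least $R/2$ from the $a$–$\bar v$ path of $\mathcal T$. A $u$–$v$ path that visits gadget $b$ therefore has length at least $d_{\mathcal T}(a,\bar v)+R$, and is not shortest.

Each tree meets gadget $a$ in only one vertex. Hence a shortest path cannot return after leaving gadget $a$, and it must leave through $z_\theta$. □

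## 5. THE LOWER BOUND

We first show that many sketches use a constant fraction of the directions. We then count the fragments needed to serve them.

### 5.1 Sketches Use Many Directions

Call a pair $(u,\theta)$ with $u\in Q$ *active* if $\mathcal A(u)$ contains a $\theta$-target.

**Lemma 5.1:** *If $D\le L/48$, then with probability at least $1-2e^{-D/50}$ there are at least $|Q|D/4$ active pairs.*

*Proof.* Fix $u\in Q$ in gadget $a$, and let $1\le t\le H$. There are $2^{t-1}$ leaves whose lowest common ancestor with $a$ has height $t$. Let $Z_{t,\theta}$ consist of the vertices of $\mathcal T_\theta$ at distance between $R/2$ and $R-1$ from one of these leaves. These sets are disjoint, and $Z_{t,\theta}$ consists of $2^{t-2}R$ targets. By (4), they all lie at distance less than $(2t+1)R$ from $u$.

We count all vertices within that distance, using the projection onto $\mathcal T$. Group the links of $\mathcal T$ within $2t+1$ link steps of $a$ by the height $i$ of the highest ancestor of $a$ reached. Their number is at most

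$$\sum_{i=1}^{2t+1}2^{\min(i,\,2t+1-i)}<2^{t+2}.$$

The $D$ trees thus contribute at most $4\cdot2^tDR$ vertices outside the gadgets. At most $2^t$ gadgets are reached, contributing at most $2^tDR$ vertices. The pendant path contributes at most $(2t+1)R\le2^tDR$. Hence every vertex of $Z_{t,\theta}$ has position at most $6\cdot2^tDR$ in the list of $u$.

Now apply Lemma 2.1(a). Either some $\theta$-target belongs to $\mathcal A(u)$ with certainty, or the inclusion probabilities of the $\theta$-targets sum to at least

$$\sum_{t=1}^H2^{t-2}R\cdot\frac{k}{6\cdot2^tDR}=\frac{kH}{24D}\ge1.$$

In both cases, $(u,\theta)$ is active with probability at least $1-1/e>0.6$.

For fixed $u$, these events are independent over $\theta$. By Hoeffding's inequality, $u$ has fewer than $D/2$ active directions with probability at most $e^{-D/50}$. By Markov's inequality, this happens for more than half of $Q$ with probability at most $2e^{-D/50}$. □

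### 5.2 Counting Fragments

The next lemma is deterministic.

**Lemma 5.2:** *Consider an index of size $S\ge n$ and a set $\Pi$ of at least $|Q|D/4$ pairs $(u,\theta)$ with $u\in Q$. Let $I_u$ be families of available fragments. Suppose that, for each $(u,\theta)\in\Pi$, some shortest path from $u$ to a $\theta$-target is a union of members of $I_u$. Then*

$$\sum_{u\in Q}|I_u|\ge\max\left\{\frac{|Q|D}{4},\ \frac{|Q|^2D^2}{512\,S\,t_0}\right\},\qquad\text{where } t_0=2q\ln\frac{64qS}{|Q|}.$$

*Proof.* Fix one such path for each pair. By Lemma 4.4, the path of $(u,\theta)$ uses an edge of $\mathcal T_\theta$, and no other chosen path from $u$ does. Each pair at $u$ therefore needs its own fragment. This gives the first bound.

For the second bound, put $w=\lfloor|Q|D/(16S)\rfloor$. Then $w\le D/16\le h/2$, so every line from $Q$ to layer $0$ has at least $w$ links.

Suppose first that $w<2P$. Then $|Q|D/S<32P$, and

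$$t_0>2q\ln\frac{2qD}{P}\ge2q\ln\frac{2^{p+1}}{p}\ge\frac{qp}{2}\ge\frac P2.$$

The second bound is then less than $|Q|D/8$ and follows from the first. From now on, assume $w\ge2P$.

A *request* is a triple $(u,\theta,s)$ with $(u,\theta)\in\Pi$ and $P<s\le w$. It names the $s$-th link of the $\theta$-line from $u$. There are at least $|Q|Dw/8$ requests. By Lemma 4.3(b), distinct requests with the same $u$ name distinct links.

A fragment *holds* a core link if it contains the unit edge at the upper end of that link. Assign each request to a member of $I_u$ that lies on the chosen path and holds the named link. By Lemmas 4.2 and 4.4, all core links held by this fragment lie on the $\theta$-line from $u$.

Consider a fragment $F$ that receives a request and holds $t>t_0$ links. Since $t_0>1$, it is one of the at most $S$ stored fragments. Let $y$ be the upper end of its highest held link, and $y'$ the lower end of its lowest. We bound the number of requests assigned to $F$, over all $u$.

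*Case 1: $y$ and $y'$ are at least $P$ layers apart.* By Lemma 4.3(b), $F$ determines $\theta$. The node $y$ must be among the first $w$ nodes of the line from $u$. By Lemma 4.3(a), this leaves at most $w$ choices for $u$. There are at most $w$ choices for $s$. Hence $F$ receives at most $w^2\le|Q|Dw/(16S)$ requests.

*Case 2: $y$ and $y'$ are fewer than $P$ layers apart.* The held links have distinct types, so Lemma 4.3(c) leaves at most $De^{-t/q}$ choices for $\theta$. There are $t$ choices for the named link and at most $w$ for $s$. Together, these determine $u$. Since $te^{-t/(2q)}\le q$, the number of requests is at most

$$Dw\,te^{-t/q}\le Dw\,q\,e^{-t_0/(2q)}=\frac{|Q|Dw}{64S}.$$

In total, fragments holding more than $t_0$ links receive at most $|Q|Dw/16$ requests. At least $|Q|Dw/16$ requests go to the other fragments. Each of those receives at most $t_0$ requests from any one $u$, because such requests name distinct links. Therefore

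$$\sum_{u\in Q}|I_u|\ge\frac{|Q|Dw}{16\,t_0}\ge\frac{|Q|^2D^2}{512\,S\,t_0},$$

where the last step uses $w\ge|Q|D/(32S)$. □

### 5.3 Choosing the Parameters

Given $q$, let $p$ be the largest integer with $q^p\le L/48$. Then $D>L/(48q)$. Suppose that $p\ge1$, that (1) holds, and that $D\to\infty$.

By Lemma 5.1, with probability $1-o(1)$ we may take $\Pi$ to be the set of active pairs. This event does not depend on the index. Lemma 5.2 and (3) then show that every index of every size $S\ge n$ has average cost

$$\Omega\left(\frac{L}{q^3}+\frac{nL^2}{q^7S\log(qS/n)}\right).\tag{5}$$

*Proof of Theorem 1.1.* Take $q=2$. Then $D=\Theta(L)\to\infty$ and $p\le\frac12\sqrt{\log n}+\log\log n$. Since $M\le6D$,

$$\log N\le(p+1)(p+3)+6\le\left(\tfrac14+o(1)\right)\log n.$$

Thus (1) holds, and (5) is the claimed lower bound. The converse is Lemma 3.3. □

*Proof of Theorem 1.2.* Take $q=\lceil L^{\varepsilon/8}\rceil$. For large $n$, we have $1\le p\le8/\varepsilon$ and $D\ge q\to\infty$. Moreover, $N=L^{O(1/\varepsilon)}$, so (1) holds if $\eta$ is small enough.

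If $S\le nL$, then $q^7\log(qS/n)=O_\varepsilon(L^\varepsilon)$, and the second term of (5) gives the claim. If $S>nL$, the first term is $\Omega(L^{1-\varepsilon})$, which suffices. □

The same graph gives a statement that does not involve sketches.

**Corollary 5.3:** *Let $2\le\sigma\le2^{\sqrt{\log n}/2}$ and $S\ge n$. Suppose we add $S$ shortcuts to a bounded-degree graph so that every vertex has a shortest path with few hops to each of $\sigma$ given sources. In the worst case, the best achievable number of hops is*

$$\Theta\left(1+\frac{n\sigma}{S\log(2S/n)}\right).$$

*The lower bound holds for undirected, unweighted graphs of maximum degree four.*

*Proof.* Take $q=2$ and $p=\lfloor\log\sigma\rfloor$, so that (1) holds as above. Include the roots of the $D>\sigma/2$ trees among the sources. The root of $\mathcal T_\theta$ is a $\theta$-target. If $B$ hops suffice, then Lemma 5.2 applies to all pairs with $|I_u|\le DB$. This gives the lower bound.

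For the upper bound, repeat the proofs of Lemmas 3.2 and 3.3 on the $\sigma$ shortest-path trees, with $n\sigma$ in place of $|\mathcal A|$. □

## 6. THE LIMIT OF THE SRS SEARCH

The retrieval algorithm of [1] expands only vertices of the requested sketch. It is therefore correct only on shortcut sets with the following *reachability property*. For every $v\in\mathcal A(u)$, there is a chain of shortcuts and input edges from $u$ to $v$, of length $d(u,v)$, all of whose steps begin and end in $\mathcal A(u)$. This property also suffices for correctness, and SRSs have it [1, Lemmas 4.2 and 4.4].

*Proof of Theorem 1.3.* Use the graph with $q=2$. Here $P=p=\Theta(\log L)$, and core links have length $4$ or $7$. For large $n$, we have $h\ge2^p\ge28p$.

From $u\in Q$, we can lower each coordinate by any amount from $0$ to $7$ within $7p$ downward links. Thus at least $8^p=D^3$ vertices lie within distance $49p$ of $u$.

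Define the *gap* of $(u,\theta)$ as the subpath formed by links $13p+1,\dots,14p$ of the $\theta$-line from $u$. It has at most $7p+1$ vertices. The line is a shortest path by Lemmas 4.2 and 4.4, so these vertices are at distance at least $52p$ from $u$. By Lemma 2.1(a), the gap meets $\mathcal A(u)$ with probability at most $(7p+1)k/D^3=o(1)$.

By Markov's inequality and Lemma 5.1, with probability $1-o(1)$ at least $|Q|D/8$ active pairs have gaps disjoint from their sketches. For such a pair, take a chain as above to a $\theta$-target in $\mathcal A(u)$. Its expansion contains the gap, but no step ends in the gap. Hence a single shortcut covers the whole gap. Charge the pair to that shortcut.

The core links held by this shortcut span at least $P$ layers, so they determine $\theta$ by Lemma 4.3(b). The highest of them is among the first $13p+1$ links of the line from $u$. By Lemma 4.3(a), the shortcut is charged at most $13p+1$ times. The number of shortcuts is therefore at least

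$$\frac{|Q|D}{8(13p+1)}=\Omega\left(\frac{nL}{\log L}\right).$$

For the upper bound, let $\Delta\ge2$ bound the degree, and apply Lemma 3.2 with $c=\max\{1,\lfloor\log_\Delta k\rfloor\}$. In an unweighted graph, at most $k$ vertices lie within distance $c-1$ of $u$, so all of them belong to $\mathcal A(u)$. The chains of Lemma 3.2 thus establish the reachability property. By Lemma 2.1(b), they use $O(nL/\log(2k))$ shortcuts. □

## 7. CONCLUSIONS

For $k\le2^{\sqrt{\log n}/2}$, we determined up to constant factors the worst-case semigroup trade-off for exact ADS retrieval on bounded-degree graphs. Output-linear cost requires $\Theta(nL/\log L)$ stored sums, and linear space requires cost $\Theta(L^2)$. The SRS search cannot go below $\Omega(nL/\log L)$ entries at any cost.

These asymptotic worst-case results are consistent with the savings that Akiba and Yano measured on real networks. They show that a stronger guarantee for shortcut schemes must rely on more than sparsity. The exact trade-off for polynomially large $k$, and for indexes that may subtract, remains open.
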